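# On the accuracy of resampling techniques for smooth empirical copulas: sharp exponents and a minimax optimal bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kojadinovic and Yi (2023) proved the consistency of two resampling techniques for smooth, possibly data-adaptive empirical copulas: a smooth bootstrap and a sequential dependent multiplier bootstrap. We determine how accurate they are. In any dimension, their error is bounded in terms of a modulus of continuity of the partial derivatives of the copula. Under the usual second-order condition, the bound is $n^{-1/4}$ up to logarithms, also for geometrically mixing series, and the exponent cannot be improved for either technique. For independent observations, we then construct a multiplier bootstrap with error $O\{(\log n/n)^{1/3}\}$ and show that this rate is minimax optimal. The error reverts to $n^{-1/4}$ if the replicates and the estimator are smoothed by different amounts. This justifies a matching rule that Kojadinovic and Yi could only examine by simulation.

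## 1. Introduction

Consider observations $\mathcal X_n=(X_1,\dots,X_n)$ from a strictly stationary series in $\mathbb R^d$, $d\ge2$, with continuous margins $F_1,\dots,F_d$ and copula $C$. In small samples, the empirical copula is often outperformed by smooth versions of it, such as the empirical beta copula of Segers, Sibuya and Tsukahara (2017) and its data-adaptive extensions (Kojadinovic and Yi, 2022).

Kojadinovic and Yi (2023), hereafter KY, validated two ways of resampling these estimators. Their Theorem 3.5 extends the smooth bootstrap of Kiriliouk, Segers and Tsukahara (2021). Their Theorem 4.3 extends the multiplier bootstraps of Rémillard and Scaillet (2009), Bücher et al. (2014) and Bücher and Kojadinovic (2016). Both are limit statements, so they cannot rank the procedures. In particular, KY (Section 4.5) expect that an estimator is best resampled with its own smoothing distributions, but note that they have no asymptotic result to that effect.

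The quantitative results known to us concern ingredients of the problem. Segers (2012) linearized the empirical copula process with a remainder of order $n^{-1/4}$ up to logarithms; see also Bücher and Pakzad (2024). For the smooth estimators considered here, Kojadinovic (2022) obtained $n^{-1/6}$. The Gaussian approximations of Bouzebda and Zari (2008) have exponents that deteriorate with $d$. Recent bounds for sums, such as those of Cattaneo, Masini and Underwood (2026) and Chernozhukov et al. (2026), inherit the above remainders when transferred to ranks by linearization.

Our first aim is to turn both theorems of KY into error bounds with sharp exponents. For the smooth bootstrap, we do so under exactly their assumptions. For time series, we keep their assumptions on the copula and the smoothing, but require faster mixing and moving-average multipliers.

Our second aim is to find the best possible accuracy for independent observations. Over a natural smoothness class it is $(\log n/n)^{1/3}$. It is attained by a multiplier bootstrap with matched smoothing and a suitable estimator of the partial derivatives.

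Several ideas are borrowed. The exponent $1/4$, and its improvement by oversmoothing, are familiar from the bootstrap of sample quantiles (Singh, 1981; Hall, DiCiccio and Romano, 1989). Bypassing a Bahadur–Kiefer remainder by changing the approximating bridge goes back to Csörgő and Révész (1978), and dyadic couplings to Komlós, Major and Tusnády (1975). We also use the dyadic factorization of orthants from discrepancy theory (see Matoušek, Nikolov and Talwar, 2020) and Hermite expansions along a Gaussian interpolation (Bonis, 2020; Fang and Koike, 2023). The Gaussian couplings in the appendices are tools, proved in the form we need. The contribution claimed here is the set of bounds on resampling error.

Section 2 sets up the framework. Sections 3 and 4 treat the two techniques, and Section 5 the optimal procedure. All proofs are in the appendices.

Throughout, $n$ is large and $L=\log n$. The constant in the assumptions is $K\ge1$, and $c$ denotes positive constants that depend only on $d$ and $K$ and may change from line to line. We write $|\cdot|$ for Euclidean norms and lengths, and $\|\cdot\|$ for supremum and operator norms. A sequence is *negligible* if it is $O(n^{-D})$ for every $D$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We write $A\prec B$, or $A=O_\prec(B)$, if $|A|\le L^cB$ w.o.p., simultaneously for all values of any arguments. Outer expectations are used where needed.

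## 2. Smooth empirical copulas and the accuracy of their replicates

### 2.1. Estimators and processes

Let $I\subset\{1,\dots,n\}$ be a stretch of $m$ consecutive indices, with data $\mathcal X_I$. Let $\hat U_i^I$ be the vector of maximal ranks of $X_i$ within $\mathcal X_I$, divided by $m$. The empirical copula $C_I$ is the empirical distribution function (d.f.) of these vectors. The subscript $n$ stands for $I=\{1,\dots,n\}$.

A *smoothing family* $\nu$ assigns, measurably, to each data set $\mathcal X_I$ and each $u\in[0,1]^d$ the law $\nu_u^{\mathcal X_I}$ of a $[0,1]^d$-valued vector $W=(W_{1,u_1},\dots,W_{d,u_d})$ with mean $u$. The law of $W_{j,u_j}$ does not depend on the other coordinates of $u$. The smooth estimator is
$$C_I^\nu(u)=\int C_I\,d\nu_u^{\mathcal X_I}.$$
All families below are assumed to satisfy Condition 2.9 of KY, which reads as follows.

**Condition 2.1 (Variance condition).** With $\sigma(x)=\sqrt{x(1-x)}$, one has $\mathrm{Var}(W_{j,x})\le K\sigma(x)^2/m$ for all $j$, $x$ and data sets of size $m$.

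KY compare three families:

- *Dirac*: $W=u$, which gives $C_I$.
- *Bin*: the $mW_{j,u_j}$ are independent Binomial$(m,u_j)$, which gives the empirical beta copula.
- *BetaB4*: $mW_{j,x}$ is beta-binomial with parameters $m$, $x(m-4)/3$ and $(1-x)(m-4)/3$, and the survival copula of $W$ is the empirical beta copula.

For $0\le s\le t\le1$ and $I=\{\lfloor ns\rfloor+1,\dots,\lfloor nt\rfloor\}$, put
$$\mathbb C_n^\nu(s,t,u)=\frac m{\sqrt n}\{C_I^\nu(u)-C(u)\},\qquad \mathbb D_n^\nu=\mathbb C_n^\nu(0,1,\cdot).$$
Sequential processes vanish when $I$ is empty. The superscript is dropped for the Dirac family.

### 2.2. Smoothness conditions

**Condition 2.2 (First-order smoothness).** Each $\dot C_j=\partial C/\partial u_j$ exists and is continuous on $\{u\in[0,1]^d:0<u_j<1\}$.

This is Condition 2.8 of KY. We set $\dot C_j(u)=0$ if $u_j\in\{0,1\}$, so that $0\le\dot C_j\le1$ everywhere. Let $q=\sigma\log(e/\sigma)$, and let $\omega$ be the least concave majorant on $[0,\infty)$ of
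$$\delta\mapsto\sqrt\delta\vee\max_j\sup_{|u-v|\le\delta}q(u_j)|\dot C_j(u)-\dot C_j(v)|.$$
Since $q$ vanishes continuously at $0$ and $1$, Condition 2.2 gives $\omega(0+)=0$. Concavity gives $\omega(t\delta)\le(1\vee t)\omega(\delta)$.

**Condition 2.3 (Second-order smoothness).** Condition 2.2 holds, $C$ is twice continuously differentiable on $(0,1)^d$, and $|\ddot C_{ij}(u)|\le K/\{\sigma(u_i)\sigma(u_j)\}$ there.

This condition is of the type used by Omelka, Gijbels and Veraverbeke (2009), and follows from Condition 4.1 of Segers (2012). By (C.1) and (C.2) below, it implies $\omega(\delta)=O\{\sqrt\delta\log(1/\delta)\}$ as $\delta\downarrow0$.

**Condition 2.4 (Smooth conditional laws).** For each $j$, under $C$, the other coordinates have a conditional density $f_{j,x}$ given that the $j$th equals $x$, and
$$\|f_{j,x}^{1/2}-f_{j,y}^{1/2}\|_{L^2}\le K|\operatorname{logit}x-\operatorname{logit}y|,\qquad x,y\in(0,1).$$

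Let $\mathcal C(K)$ be the class of copulas satisfying Conditions 2.3 and 2.4. Every nondegenerate Gaussian copula, and every Clayton copula with positive parameter, belongs to some $\mathcal C(K)$. For Condition 2.3, see Bücher and Pakzad (2024, Example 2.6). For Condition 2.4, it suffices that the Fisher information of $x\mapsto f_{j,x}$ be $O\{\sigma(x)^{-4}\}$. In the Gaussian case this information is proportional to $\{(\Phi^{-1})'(x)\}^2$. In the Clayton case $x\,\partial_x\log f_{j,x}$ is bounded.

### 2.3. Measuring accuracy

A *replicate* $\mathbb X_n^*$ of a process $\mathbb X_n$ is computed from the data and independent randomization. Its error is
$$\mathcal E(\mathbb X_n^*,\mathbb X_n)=\mathbb E\sup_f\big|\mathbb E\{f(\mathbb X_n^*)\mid\mathcal X_n\}-\mathbb Ef(\mathbb X_n)\big|,$$
where $f$ ranges over the $[-1,1]$-valued functionals that are 1-Lipschitz for the supremum norm. When $\mathbb X_n$ converges weakly to a tight limit, asymptotic validity means $\mathcal E\to0$.

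Let $\mathcal X_n'$ be an independent copy of $\mathcal X_n$, and let $\mathbb X_n'$ be the process computed from it. Then
$$\mathcal E(\mathbb X_n^*,\mathbb X_n)\le\mathbb E\min(2,\|\mathbb X_n^*-\mathbb X_n'\|).\tag{2.1}$$
We say that $\mathbb X_n^*$ has *accuracy* $\delta_n$ if, on an extension of the probability space, such a copy exists with $\|\mathbb X_n^*-\mathbb X_n'\|\prec\delta_n$. For $\delta_n\ge1/n$, this implies $\mathcal E=O(L^c\delta_n)$.

## 3. Accuracy of the smooth bootstrap in the i.i.d. case

The next assumption gathers Conditions 2.4–2.6 of KY.

**Condition 3.1 (Sampling condition).** Each $W_{j,x}$ takes values in $\{0,1/m,\dots,1\}$. For $w\in[0,1)$, the map $x\mapsto\mathbb P(W_{j,x}>w)$ is nondecreasing and right-continuous. The vector $W$ has a survival copula that does not depend on $u$.

By Propositions 2.7 and 3.3 of KY, $C_n^\nu$ is then a copula, equal to the uniform mixture of the d.f.s $u\mapsto\nu_u^{\mathcal X_n}\{w:w\ge\hat U_i^n\}$, $1\le i\le n$. A bootstrap sample is obtained by drawing independent uniform indices $\iota_1,\dots,\iota_n$, and then $V_i^\#$ from component $\iota_i$. Let $C_n^\#$ and $C_n^{\#,\nu}$ be the classical and smooth empirical copulas of this sample. The pairs $(\mathbb X_n^*,\mathbb X_n)$ studied by KY are
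$$\big(\sqrt n(C_n^\#-C_n),\ \mathbb D_n\big)\qquad\text{and}\qquad\big(\sqrt n(C_n^{\#,\nu}-C_n^\nu),\ \mathbb D_n^\nu\big).\tag{3.1}$$
The two parts of the following result are proved in Appendices B and D.

**Theorem 3.2 (Accuracy of the smooth bootstrap).** *Let the observations be i.i.d., and assume Conditions 2.2 and 3.1.*

*(i) For both pairs in (3.1), the replicate has accuracy $\omega(n^{-1/2})$, and $\mathcal E=O\{\omega(L^cn^{-1/2})\}$. Under Condition 2.3, $\mathcal E=O(L^cn^{-1/4})$.*

*(ii) If $C\in\mathcal C(K)$ and $\nu$ is Bin, the second pair satisfies $\liminf n^{1/4}\mathcal E>0$.*

Part (i) has the hypotheses of Theorem 3.5 of KY and strengthens its conclusion, because $\omega(0+)=0$. By part (ii), no additional smoothness of $C$ improves the exponent.

## 4. Accuracy of sequential multiplier bootstraps in the time series case

### 4.1. Multipliers and replicates

We use the moving-average construction of Bühlmann (1993) and Bücher and Kojadinovic (2016).

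**Condition 4.1 (Multipliers).** One has $\xi_i=\sum_{k=0}^{\ell-1}\theta_k\zeta_{i-k}$, where $\ell=\ell_n\le n$ and the deterministic weights satisfy $\sum_k\theta_k^2=1$. The $\zeta_k$ are i.i.d. and independent of the data, with mean 0, variance 1 and $\mathbb Ee^{|\zeta_0|/K}\le K$.

Put $\vartheta_n=\{\mathbb E(\xi_1-\xi_0)^2\}^{1/2}$. Triangular weights give $\vartheta_n=O(1/\ell)$, while $\ell=1$ gives i.i.d. multipliers.

Let $u^{(j)}$ be $u$ with all coordinates but the $j$th replaced by 1. With $I$ determined by $(s,t)$ as before, both replicates of KY have the form
$$\mathbb M(s,t,u)-\sum_{j=1}^d\dot C_{j,I'}(u)\,\mathbb M(s,t,u^{(j)}),\tag{4.1}$$
where
$$\mathbb M(s,t,u)=\frac1{\sqrt n}\sum_{i\in I}\xi_i\int\{\mathbf 1(\hat U_i^{I'}\le w)-C_{I'}(w)\}\,d\nu_u^{\mathcal X_{I'}}(w).$$
The choice $I'=\{1,\dots,n\}$ gives $\hat{\mathbb C}_n^\nu$, and $I'=I$ gives $\check{\mathbb C}_n^\nu$.

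To estimate $\dot C_j$ from a stretch $I$, take a possibly data-dependent $h\in[K^{-1}m^{-1/2},Km^{-1/2}]$. Let $u^\pm$ be the point of $[0,1]^d$ nearest to $u\pm he_j$, and set
$$\dot C_{j,I}(u)=0\vee\frac{C_I^\nu(u^+)-C_I^\nu(u^-)}{u_j^+-u_j^-}\wedge1.\tag{4.2}$$

### 4.2. Error bounds

Let $\alpha_k$ be the strong mixing coefficients of the series. The next theorem is proved in Appendix B.

**Theorem 4.2 (Accuracy of the multiplier bootstraps).** *Assume Conditions 2.2 and 4.1, and use either (4.2) or the true derivatives in (4.1). Put*
$$\delta_n=\omega(n^{-1/2})+\sqrt{\ell_n/n}+\vartheta_n,$$
*where the last term may be omitted for i.i.d. observations.*

*(i) If $\alpha_k\le K\exp(-k^{1/K})$, then $\hat{\mathbb C}_n^\nu$ and $\check{\mathbb C}_n^\nu$ have accuracy $\delta_n$ as replicates of $\mathbb C_n^\nu$.*

*(ii) For each $\eta>0$ there is $a=a(\eta,d)$ such that, if $\alpha_k=O(k^{-a})$, both replicates satisfy $\mathcal E=O(n^\eta\delta_n)$.*

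*(iii) For i.i.d. observations from the independence copula, $\mathcal E(\hat{\mathbb C}_n,\mathbb C_n)\ge cn^{-1/4}$ for all large $n$ divisible by 4. This holds for any multipliers and any derivative estimators.*

Under Condition 2.3, with triangular weights and $n^{1/4}\le\ell_n\le n^{1/2}$, part (i) gives accuracy $n^{-1/4}$ in every dimension. By part (iii), the exponent is sharp even without serial dependence or smoothing.

## 5. A minimax optimal multiplier bootstrap

In this section the observations are i.i.d., Condition 4.1 holds with $\ell=1$, and $\hat{\mathbb D}_n^\nu=\hat{\mathbb C}_n^\nu(0,1,\cdot)$. A smoothing family has *fixed margins* if the laws of the $W_{j,x}$ depend on the data only through the sample size. The copula of $W$ may be data-adaptive in any way. The three families of Section 2.1 have fixed margins.

### 5.1. The procedure and its optimality

We estimate the derivatives with a bandwidth that is much wider than $n^{-1/2}$ in the interior and shrinks at the boundary. Let
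$$b_n=(L/n)^{1/3},\qquad h(x)=\min\{b_n\sigma(x)^{4/3},\ \sigma(x)^2/2\},$$
$$\dot C_{j,n}(u)=\frac{C_n\{u+h(u_j)e_j\}-C_n\{u-h(u_j)e_j\}}{2h(u_j)}\wedge1,\tag{5.1}$$
with the value 0 if $u_j\in\{0,1\}$. The next theorem is proved in Appendix C, and the remaining results of this section in Appendix D.

**Theorem 5.1 (Matched smoothing).** *Let $C\in\mathcal C(K)$, and let $\nu$ and $\nu'$ have the same fixed margins. As a replicate of $\mathbb D_n^\nu$, the process $\hat{\mathbb D}_n^{\nu'}$ has accuracy $n^{-1/2}$ with the true derivatives, and accuracy $n^{-1/3}$ with (5.1). In the latter case,*
$$\sup_{C\in\mathcal C(K)}\mathcal E(\hat{\mathbb D}_n^{\nu'},\mathbb D_n^\nu)\le c\,(\log n/n)^{1/3}.$$

**Theorem 5.2 (Minimax lower bound).** *Let $K$ be large enough, and let $\nu$ have fixed margins. For all large $n$, every replicate $\mathbb X_n^*$, even one using the true margins $F_j$, satisfies*
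$$\sup_{C\in\mathcal C(K)}\mathcal E(\mathbb X_n^*,\mathbb D_n^\nu)\ge c\,(\log n/n)^{1/3}.$$

**Corollary 5.3 (Confidence bands).** *In the setting of Theorem 5.1 with (5.1), fix $\beta\in(0,1)$ and let $\hat t_n$ be the conditional $\beta$-quantile of $\|\hat{\mathbb D}_n^{\nu'}\|$. The band $C_n^\nu\pm n^{-1/2}\hat t_n$ contains $C$ with probability $\beta+O(L^cn^{-1/3})$.*

### 5.2. The cost of mismatched smoothing

A family with fixed margins has *dispersion* $\gamma\ge0$ if, for sample size $n$, $\sqrt n(W_{1,x_n}-x_n)$ converges in law to $N(0,\gamma/4)$ whenever $x_n\to1/2$. By the normal approximations of the binomial and beta laws, Dirac, Bin and BetaB4 have dispersions 0, 1 and 4.

**Theorem 5.4 (Mismatched smoothing).** *Let $C\in\mathcal C(K)$, and let $\nu$ and $\nu'$ have different dispersions. With the true derivatives or with (5.1),*
$$\liminf n^{1/4}\mathcal E(\hat{\mathbb D}_n^{\nu'},\mathbb D_n^\nu)>0\qquad\text{and}\qquad\mathcal E(\hat{\mathbb D}_n^{\nu'},\mathbb D_n^\nu)=O(L^cn^{-1/4}).$$

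**Remark 5.5.** KY (Section 4.5) simulate nine combinations of target and replicate, using the true derivatives. For $C\in\mathcal C(K)$ and up to logarithms, the three matched combinations have error at most $n^{-1/2}$, and the other six have error of exact order $n^{-1/4}$.

## 6. Conclusion

Procedures that are equivalent to first order differ in accuracy by powers of $n$. The empirical beta bootstrap and the mismatched multiplier bootstraps have exponent $1/4$. The matched multiplier bootstrap based on (5.1) attains the minimax rate, and only the margins of the smoothing distributions need to be matched.

We have not determined the logarithmic factors that accompany $n^{-1/4}$, nor the minimax rate for time series. Theorem 4.2 also does not cover all the mixing rates and multiplier sequences for which KY prove consistency.

## Appendix A. Auxiliary couplings

Assume the mixing rate of Theorem 4.2(i), and put $p=2\lceil L\rceil$ and $r=\lceil L^{3K}\rceil$. Then
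$$p+r+\log n\le L^c,\qquad L^{-p}\text{ and }\alpha_r^{1/p}\text{ are negligible}.\tag{A.1}$$
By Markov's inequality, an $L^p$ bound $\|A\|_p\le L^cB$ gives $A\prec B$. Any $n^c$ such relations with common constants hold simultaneously.

All dimensions, numbers of summands and bounds on summands below are at most $n^c$. Truncating a summand on an event of negligible probability therefore changes its first two moments negligibly. Successive couplings are combined by the gluing lemma.

Random vectors $S,S'$ are called *$b$-close* if $\langle a,S-S'\rangle\prec b$ for each deterministic unit vector $a$ separately, with constants independent of $a$. We write $Z$ for a standard normal vector. For positive semidefinite matrices, $\Sigma'\approx_\varepsilon\Sigma$ means
$$|a^\top(\Sigma'-\Sigma)a|\le\varepsilon(a^\top\Sigma a)^{1/2}+\varepsilon^2\quad\text{whenever }|a|=1.$$

**Lemma A.1.** *If $\Sigma'\approx_\varepsilon\Sigma$, $\varepsilon\ge1$ and $\|\Sigma\|\le n^c$, then $\Sigma'^{1/2}Z$ and $\Sigma^{1/2}Z$ are $\varepsilon$-close.*

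*Proof.* With $R_t=(\Sigma+t^2)^{-1}-(\Sigma'+t^2)^{-1}$,
$$\Sigma'^{1/2}-\Sigma^{1/2}=\frac2\pi\int_0^\infty t^2R_t\,dt.$$
Always $\|R_t\|\le t^{-2}$. For $t\ge4\varepsilon$, the hypothesis gives $\pm(\Sigma'-\Sigma)\preceq(2\varepsilon/t)(\Sigma+t^2)$, whence $\|R_t\|\le4\varepsilon t^{-3}$. With $t_1=4\varepsilon+\|\Sigma\|^{1/2}$, the resolvent identity gives $\|R_t\|\le\varepsilon t_1t^{-4}$. Splitting the integral at $4\varepsilon$ and $t_1$ yields $\|\Sigma'^{1/2}-\Sigma^{1/2}\|\le c\varepsilon\log n$. ∎

**Lemma A.2.** *Let $V_1,\dots,V_m$ be random vectors in $\mathbb R^M$ with $|V_i|\le b$, where $b\ge1$. Assume that they are independent, or that they are functions of successive stretches of the series at distance at least $r$. Put $S=\sum V_i$, $\hat\Sigma=\sum V_iV_i^\top$ and $\Sigma=\mathbb E\hat\Sigma$.*

*(i) W.o.p., $\hat\Sigma\approx_{bL^c}\Sigma$.*

*(ii) If the $V_i$ are centered, $|S|\prec(\operatorname{tr}\Sigma)^{1/2}+b$.*

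*(iii) If the $V_i$ are centered, $S$ is $b$-close to some $N(0,\Sigma)$ vector.*

*Proof.* By scaling, take $b=1$.

*Independent case, (i) and (ii).* We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $A_i$ be independent centered matrices with at most $M$ rows and columns, and $\|A_i\|\le R$. If $v$ bounds the norms of $\sum\mathbb EA_iA_i^\top$ and $\sum\mathbb EA_i^\top A_i$, then
$$\mathbb P\Big(\Big\|\sum A_i\Big\|\ge x\Big)\le2M\exp\{-x^2/(2v+2Rx/3)\}.$$
The $L^p$ norm of $\|\sum A_i\|$ is thus at most $L^c(\sqrt v+R)$. Taking $A_i=V_i$ gives (ii).

For $\lambda\ge1$, let $E_\lambda=(\Sigma+\lambda)^{-1/2}(\hat\Sigma-\Sigma)(\Sigma+\lambda)^{-1/2}$. Here $R,v\le1/\lambda$, so
$$\big\|\,\|E_\lambda\|\,\big\|_p\le L^c\lambda^{-1/2}.\tag{A.2}$$
Apply this to all powers of two $\lambda\le2m$. For a unit vector $a$, choose $\lambda$ within a factor 2 of $1\vee a^\top\Sigma a$. This gives (i).

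*Independent case, (iii).* For $t\in[0,1]$, let $\Omega_t=(1-t)\Sigma+p\,\mathrm{Id}$ and $S_t=\sqrt tS+\Omega_t^{1/2}Z$, with $Z$ independent of the $V_i$. For $f$ smooth with compact support, put $F=\mathbb Ef(\cdot+\Omega_t^{1/2}Z)$. Define the Hermite tensors by $e^{\langle y,Z\rangle-|y|^2/2}=\sum_k\langle y^{\otimes k},H_k\rangle/k!$. Gaussian integration by parts gives
$$\nabla^{k+1}F(x)[y\otimes z^{\otimes k}]=\mathbb E\big\{\langle\nabla f(x+\Omega_t^{1/2}Z),y\rangle\,\langle(\Omega_t^{-1/2}z)^{\otimes k},H_k\rangle\big\}.\tag{A.3}$$
This is $O(\sqrt{k!})$ for $|y|,|z|\le1$, which justifies the Taylor expansions below.

By independence, $\mathbb E\langle V_i,\nabla F\{\sqrt t(S-V_i)\}\rangle=0$. Expanding this identity around $\sqrt tS$, we find
$$\begin{aligned}\frac d{dt}\mathbb Ef(S_t)&=\frac{\mathbb E\langle S,\nabla F(\sqrt tS)\rangle}{2\sqrt t}-\frac12\mathbb E\nabla^2F(\sqrt tS)[\Sigma]\\&=\frac12\sum_{k\ge1}\frac{(-\sqrt t)^{k-1}}{k!}\,\mathbb E\nabla^{k+1}F(\sqrt tS)[T_k],\end{aligned}$$
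where $T_1=\hat\Sigma-\Sigma$ and $T_k=\sum_iV_i^{\otimes(k+1)}$ for $k\ge2$.

Let $\lambda_1>\lambda_2>\dots$ be the $O(\log n)$ powers of two in $[1,m+1]$. Let $P_j$ be the spectral projection of $\Sigma+1$ on $[\lambda_j,2\lambda_j)$, and put $P_{j,s}=P_1+\dots+P_{j-1}+sP_j$. Every symmetric multilinear form $B$ satisfies
$$B[v^{\otimes(k+1)}]=(k+1)\sum_j\int_0^1B[P_jv\otimes(P_{j,s}v)^{\otimes k}]\,ds.$$
Together with (A.3), this gives $\frac d{dt}\mathbb Ef(S_t)=\mathbb E\langle\nabla f(S_t),\Upsilon_t\rangle$, where the random vector $\Upsilon_t$ is defined by
$$\langle a,\Upsilon_t\rangle=\sum_{k\ge1}\frac{(k+1)(-\sqrt t)^{k-1}}{2\,k!}\sum_j\int_0^1\langle A_{k,j,s},H_k\rangle\,ds.$$
Here, with $R=\Omega_t^{-1/2}P_{j,s}$,
$$A_{1,j,s}=R(\hat\Sigma-\Sigma)P_ja,\qquad A_{k,j,s}=\sum_i\langle P_ja,V_i\rangle(RV_i)^{\otimes k}\quad(k\ge2).$$

Let $|a|=1$, $\tau=(1-t)\vee(m+1)^{-1}$ and $\Delta_j=1+\sqrt{\lambda_j}\|E_{\lambda_j}\|$. Then $\Omega_t\succeq\tau(\Sigma+1)$ and $\hat\Sigma\preceq\Delta_j(\Sigma+\lambda_j)$. Moreover,
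$$\|R\|^2\le p^{-1}\wedge(\tau\lambda_j)^{-1},\qquad\|R(\Sigma+\lambda_j)^{1/2}\|^2\le2/\tau,\qquad|(\Sigma+\lambda_j)^{1/2}P_ja|^2\le3\lambda_j.$$
Hence $|A_{1,j,s}|\le3\Delta_j/\tau$. For $k\ge2$, apply $|\sum x_i\otimes y_i|^2\le\|\sum x_ix_i^\top\|\sum|y_i|^2$ with $x_i=RV_i$ to obtain
$$|A_{k,j,s}|^2\le\frac{2\Delta_j}\tau\cdot3\lambda_j\Delta_j\cdot\frac{p^{2-k}}{\tau\lambda_j}=\frac{6\Delta_j^2p^{2-k}}{\tau^2}.$$
Gaussian hypercontractivity states that $\|\langle A,H_k\rangle\|_p\le p^{k/2}\sqrt{k!}\,|A|$. Applying it conditionally on the $V_i$, and then using (A.2), we get $\|\langle a,\Upsilon_t\rangle\|_p\le L^c/\tau$.

The laws of $S_t$ thus solve the continuity equation for the square-integrable field $v_t(x)=\mathbb E(\Upsilon_t\mid S_t=x)$. For such a weakly continuous solution, the superposition principle (Ambrosio, Gigli and Savaré, 2008, Theorem 8.2.1) provides a process $(\tilde S_t)$ with the same one-time laws and $\tilde S_1-\tilde S_0=\int_0^1v_t(\tilde S_t)\,dt$. Since $\int_0^1dt/\tau=O(\log n)$, we obtain $\|\langle a,\tilde S_1-\tilde S_0\rangle\|_p\le L^c$. The two endpoints have the laws of $S$ and of $N(0,\Sigma)$, each perturbed by an independent $\sqrt pZ$. This proves (iii).

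*Dependent case.* We use $|\mathrm{Cov}(A,B)|\le4\alpha_r\|A\|_\infty\|B\|_\infty$ for variables at distance at least $r$. Both $|S|^p$ and $\operatorname{tr}E_\lambda^p$ are polynomials of degree at most $2p$ in the coordinates of the $V_i$, with absolute coefficients summing to at most $n^{cp}$. Their expectations therefore differ from those under independence by at most $n^{cp}\alpha_r$. Since $\|E_\lambda\|^p\le\operatorname{tr}E_\lambda^p\le M\|E_\lambda\|^p$, (i) and (ii) follow from (A.1).

For (iii), let the $V_i'$ be distributed as the $V_i$, independently of each other and of the series. For Borel $f$ with $|f|\le1$, let $F=\mathbb Ef(\cdot+LZ)$. Its derivatives of order $k$ in unit directions are bounded by $\sqrt{k!}L^{-k}$. Expand $\mathbb EF(V_1+\dots+V_i+V_{i+1}'+\dots+V_m')$ in powers of $V_i$. Replacing $V_i$ by $V_i'$ changes it by at most
$$4\alpha_r\sum_{k\le p}M^k+2\sum_{k>p}L^{-k}.$$
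Thus $S+LZ$ and $\sum V_i'+LZ$ are at negligible total variation distance, and the independent case applies. ∎

Let $U_i=(F_1(X_{i1}),\dots,F_d(X_{id}))$. These vectors almost surely have the same ranks as the data. Let $G_I$ be the empirical d.f. of $(U_i)_{i\in I}$, and put
$$\mathbb G_I=\sqrt m(G_I-C),\qquad\mathbb G_I^\xi(u)=\frac1{\sqrt m}\sum_{i\in I}\xi_i\{\mathbf 1(U_i\le u)-C(u)\}.$$
Let $\mathbb G_n^*=\sqrt n(G_n^*-G_n)$, where $G_n^*$ is the empirical d.f. of $U_{\iota_1},\dots,U_{\iota_n}$. A *$C$-bridge* is a continuous centered Gaussian process with covariance $C(u\wedge v)-C(u)C(v)$. The *grid* is $2^{-J}\mathbb Z^d\cap[0,1]^d$, where $n\le2^J<2n$.

Call a random function $z$ *$m$-regular* if it vanishes at $(1,\dots,1)$ and wherever a coordinate is zero, and
$$|z(u)-z(v)|\prec|u-v|^{1/2}+m^{-1/2}.$$
Its margins $z_j(u_j)=z(u^{(j)})$ then satisfy $z_j(x)\prec\sigma(x)+m^{-1/2}$. A $C$-bridge is $n$-regular by Gaussian chaining, because its increments have variance at most $c|u-v|$.

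**Lemma A.3.** *Uniformly in $I$, the processes $\mathbb G_I$ and $\mathbb G_I^\xi$ are $m$-regular, and $\sum_{i\in I}\xi_i\prec\sqrt{m\ell}$.*

*Proof.* Truncating and restandardizing the $\zeta_k$ has a negligible effect w.o.p., so from now on we assume $|\zeta_k|\le L^3$. Lemma A.2(ii) gives the last claim, and also $\max|\xi_i|\prec1$.

Condition on the multipliers and apply the same lemma on each residue class modulo $r$. This gives the increment bounds on the grid. It also shows that each coordinate slab between consecutive grid values contains $O_\prec(1)$ observations, which extends the bounds to all points. ∎

**Lemma A.4.** *(i) There is an independent copy $\mathcal X_n'$ of $\mathcal X_n$ such that, uniformly in $I$,*
$$\sqrt{m/n}\,\|\mathbb G_I^\xi-\mathbb G_I'\|\prec n^{-1/4}+\sqrt{\ell/n}+\vartheta_n.$$
*The last term may be omitted for i.i.d. data.*

*(ii) For i.i.d. data and $\ell=1$, each of $\mathbb G_n$, $\mathbb G_n^\xi$ and $\mathbb G_n^*$ is within $O_\prec(n^{-1/2})$ of a $C$-bridge on the grid. In the last two cases the bridge is independent of the data.*

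*Proof.* Consider all products of $d+1$ left-open dyadic subintervals of $(0,1]$ of length at least $2^{-J}$. Let $Y_i$ be the centered vector of their indicators evaluated at $(i2^{-J},U_i)$. A point lies in $(J+1)^{d+1}$ such boxes, and a box with corners in $2^{-J}\mathbb Z^{d+1}$ is a disjoint union of at most $(2J)^{d+1}$ of them. Hence $|Y_i|\le L^c$. Also, for every $I$ and grid point $u$, there is a deterministic $a$ with $|a|\le L^c$ such that
$$\sqrt m\,\mathbb G_I(u)=\Big\langle a,\sum_{i=1}^nY_i\Big\rangle,\qquad\sqrt m\,\mathbb G_I^\xi(u)=\Big\langle a,\sum_{i=1}^n\xi_iY_i\Big\rangle.$$
We compare both sums with $N(0,\Sigma_n)$, where $\Sigma_n=\mathrm{Cov}(\sum Y_i)$. Note that $\|\mathrm{Cov}(Y_i,Y_k)\|\le L^c\alpha_{|i-k|}$, with $\alpha_0=1$.

*The first sum.* Split the indices into blocks of length $\lceil\sqrt n\rceil$ separated by gaps of length $r$. By Lemma A.2(ii) on residue classes, each block sum, and the total over the gaps, has norm $O_\prec(n^{1/4})$. Truncate and recenter the block sums, and apply Lemma A.2(iii). The sum of their covariance matrices differs from $\Sigma_n$ in norm by at most $L^c\sqrt n\sum_k(r+k)\alpha_k\le L^c\sqrt n$. By Lemma A.1, $\sum Y_i$ is $n^{1/4}$-close to a $N(0,\Sigma_n)$ vector.

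*The second sum.* Write $\sum_i\xi_iY_i=\sum_k\zeta_kV_k$, where $V_k=\sum_{i=1}^n\theta_{i-k}Y_i$ and the weights are extended by zero. Lemma A.2(ii) gives $|V_k|\prec1$. By Lemma A.2(iii), applied conditionally on the data, the sum is 1-close to $\hat\Sigma^{1/2}Z$. Here $\hat\Sigma=\sum V_kV_k^\top$, and $Z$ is independent of the data.

Apply Lemma A.2(i) to the truncated $V_k$ on each residue class modulo $\ell+r$. Summing with the Cauchy–Schwarz inequality gives $\hat\Sigma\approx_{\sqrt\ell L^c}\mathbb E\hat\Sigma$ w.o.p. Since $0\le1-\mathbb E\xi_i\xi_k\le(i-k)^2\vartheta_n^2/2$,
$$\|\mathbb E\hat\Sigma-\Sigma_n\|\le L^cn\vartheta_n^2\sum_kk^2\alpha_k,$$
and this vanishes for i.i.d. data. By Lemma A.1, the second sum is $(\sqrt\ell+\sqrt n\vartheta_n)$-close to $\Sigma_n^{1/2}Z$.

Now generate $\mathcal X_n'$ from $\Sigma_n^{1/2}Z$ and fresh randomness, using the coupling for the first sum. It is independent of $\mathcal X_n$. A union bound and Lemma A.3 prove (i).

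For (ii), omit the time coordinate, and apply Lemmas A.2 and A.1 directly with $b=L^c$. The two conditional covariance matrices are $\sum Y_iY_i^\top$ and $\sum Y_iY_i^\top-n\bar Y\bar Y^\top$, and $n|\bar Y|^2\prec1$. ∎

## Appendix B. Proofs of Theorems 3.2(i) and 4.2

Put
$$\Gamma_uz(v)=z(v)-\sum_j\dot C_j(u)z_j(v_j),\qquad\Gamma z(u)=\Gamma_uz(u).$$
Then $\|\Gamma z\|\le(d+1)\|z\|$. We write $\mathbb E_W$ for integration over the smoothing vector alone.

Let $G$ be the empirical d.f. of $m\le n$ random points of $(0,1)^d$. Let $Q_j(x)$ be the largest value, among 0 and the $j$th coordinates of the points, at which the margin $G_j$ is at most $x$. Put $Q(u)=(Q_j(u_j))_j$. The scaled ranks of a point are at most $u$ exactly when the point is at most $Q(u)$. The empirical copula is therefore $G\circ Q$.

**Lemma B.1.** *Assume Condition 2.2. Suppose that $z=\sqrt m(G-C_0)$ is $m$-regular for some possibly random copula $C_0$. Let $\Theta\ge1$ satisfy $|z_j|\le\Theta q+O_\prec(m^{-1/2})$ for all $j$; the choice $\Theta=L^c$ is always possible. Then*
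$$\sqrt m\{x-Q_j(x)\}=z_j\{Q_j(x)\}+O_\prec(m^{-1/2}),\tag{B.1}$$
$$|\Gamma z(u)-\Gamma z(v)|\le d\,\Theta\,\omega(|u-v|)+O_\prec(|u-v|^{1/2}+m^{-1/2}).\tag{B.2}$$
*Let $\eta_m=L^cm^{-1/2}$ with $c$ large enough, and $V=Q(W)$. W.o.p., for all $u$ and all laws of $W$ with mean $u$ that satisfy Condition 2.1, one has $\mathbb E_W|V-u|^2\le\eta_m^2$ and*
$$\big|\mathbb E_W[z(V)+\sqrt m\{C(V)-C(u)\}]-\Gamma z(u)\big|\le c\,\Theta\,\omega(\eta_m).\tag{B.3}$$

*Proof.* Regularity bounds the jumps of $G_j$ by $O_\prec(1/m)$. So $G_j\{Q_j(x)\}=x+O_\prec(1/m)$, which is (B.1). The definition of $\omega$ gives (B.2).

By (B.1), $|Q(u)-u|\prec m^{-1/2}$. This gives the bound on $\mathbb E_W|V-u|^2$, and hence $\mathbb E_W|z(V)-z(u)|\prec m^{-1/4}$. Likewise,
$$\sqrt m(V_j-u_j)=\sqrt m(W_j-u_j)-z_j(u_j)+\varepsilon_j,\qquad\mathbb E_W|\varepsilon_j|\prec m^{-1/4}.$$
Insert this into
$$C(V)-C(u)=\sum_j(V_j-u_j)\int_0^1\dot C_j\{u+t(V-u)\}\,dt.$$
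Each integral differs from $\dot C_j(u)$ by at most $1\wedge\{\omega(|V-u|)/q(u_j)\}$. We also have $\mathbb E_WW_j=u_j$, $m\mathbb E_W(W_j-u_j)^2\le Kq(u_j)^2$ and $\mathbb E_W\omega(|V-u|)^2\le2\omega(\eta_m)^2$. The Cauchy–Schwarz inequality now gives (B.3) up to $O_\prec(m^{-1/4})$. That term is absorbed because $\omega(\eta_m)\ge\sqrt{\eta_m}$. ∎

**Proof of Theorem 3.2(i).** Let $G^\#$ be the empirical d.f. of the bootstrap sample, with associated map $Q^\#$, and let $\mathbb G^\#=\sqrt n(G^\#-C_n^\nu)$. Given the data, the sample is i.i.d. from a copula, so $\mathbb G^\#$ is $n$-regular by Lemma A.3. With $V=Q^\#(W)$ and $W$ drawn from the smoothing law of the bootstrap sample,
$$\sqrt n\{C_n^{\#,\nu}(u)-C(u)\}=\mathbb E_W[\mathbb G^\#(V)+\sqrt n\{C(V)-C(u)\}]+\mathbb E_W\mathbb D_n^\nu(V).$$
The same identity holds for $C_n^\#$ with $W=u$.

Take $\Theta$ valid for $\mathbb G_n$ and $\mathbb G^\#$. By (B.3) and (B.2), each of $\mathbb D_n(u)$, $\mathbb D_n^\nu(u)$ and $\mathbb E_W\mathbb D_n^\nu(V)$ is within $c\Theta\omega(\eta_n)$ of $\Gamma\mathbb G_n(u)$. Applying (B.3) to $\mathbb G^\#$ as well, we obtain for both pairs, w.o.p.,
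$$\|\mathbb X_n^*-\Gamma\mathbb G^\#\|+\|\mathbb X_n-\Gamma\mathbb G_n\|\le c\Theta\omega(\eta_n).\tag{B.4}$$

The rank of $U_{\iota_1j}$ is uniform on $\{1,\dots,n\}$. Given that it equals $k$, the event $V_{1j}^\#\le x$ has probability $\mathbb P_W(k\le nW_{j,x})$. Since $nW_{j,x}$ is an integer, the conditional probability that $\mathbf 1(V_{1j}^\#\le x)\ne\mathbf 1(U_{\iota_1j}\le x)$ is
$$\frac1n\sum_{k=1}^n\mathbb E_W\big|\mathbf 1(k\le nW_{j,x})-\mathbf 1\{k\le nG_{n,j}(x)\}\big|=\mathbb E_W|W_{j,x}-G_{n,j}(x)|\prec n^{-1/2}.$$
Bernstein's inequality gives $\mathbb G^\#-\mathbb G_n^*\prec n^{-1/4}$ on the grid. By Lemma A.4(ii) and regularity, there is an independent copy of the data with $\|\mathbb G^\#-\mathbb G_n'\|\prec n^{-1/4}$.

Thus $\|\mathbb X_n^*-\mathbb X_n'\|\le c\Theta\omega(\eta_n)$ w.o.p., provided $\Theta$ is valid for $\mathbb G_n'$ too. The choice $\Theta=L^c$ proves the accuracy claim.

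Alternatively, take $\Theta=1+\max\|z_j/q\|$, the maximum being over the margins of the three processes. These margins are uniform empirical processes. The Birnbaum–Marshall inequality (Shorack and Wellner, 1986, Section 3.6) gives $\mathbb P(\|z_j/q\|>x)\le cx^{-2}\int_0^1q^{-2}$, and the integral is finite. So $\mathbb E\Theta\le c$, and (2.1) gives the bound on $\mathcal E$. ∎

**Proof of Theorem 4.2.** *(i)* By concavity, $\sqrt{m/n}\,\omega(m^{-1/2})\le\omega(n^{-1/2})$. Hence (B.3) gives, uniformly in $I$,
$$\mathbb C_n^\nu(s,t,\cdot)=\sqrt{m/n}\,\Gamma\mathbb G_I+O_\prec\{\omega(n^{-1/2})\}.$$

Let $m'\ge m$ be the length of $I'$, and let $V=Q(W)$ be constructed from $\mathcal X_{I'}$. Then
$$\mathbb M(s,t,u)=\mathbb E_W\Big\{\sqrt{m/n}\,\mathbb G_I^\xi(V)-\frac{\sum_{i\in I}\xi_i}{\sqrt{nm'}}\,\mathbb G_{I'}(V)\Big\}.$$
By Lemmas A.3 and B.1, this equals $\sqrt{m/n}\,\mathbb G_I^\xi(u)+O_\prec(n^{-1/4}+\sqrt{\ell/n})$.

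In (4.2), the difference quotient of $C$ is within $\omega(h)/q(u_j)$ of $\dot C_j(u)$. By (B.2) and (B.3), the difference quotient of $C_I^\nu-C$ is $O_\prec\{\omega(m^{-1/2})\}$. Therefore
$$\sigma(u_j)|\dot C_{j,I'}(u)-\dot C_j(u)|\prec\omega(m^{-1/2}).$$
The derivative error is also at most 1, and $\mathbb G_I^\xi(u^{(j)})\prec\sigma(u_j)+m^{-1/2}$. So (4.1) equals $\sqrt{m/n}\,\Gamma\mathbb G_I^\xi+O_\prec(\delta_n)$. Lemma A.4(i) completes the proof.

*(ii)* The proof of (i) used the mixing rate and the values of $L,p,r$ only through (A.1) and $\sum k^2\alpha_k<\infty$. It involves finitely many union bounds and truncations, each costing a power of $n$ that depends only on $d$. It therefore works with "negligible" meaning $O(n^{-D})$ for one sufficiently large $D=D(d)$, and leaves an exceptional probability $O(1/n)$.

For small $\eta'>0$, take $L=n^{\eta'}$, $r=\lceil L\rceil$ and a fixed even $p\ge D/\eta'$. Then (A.1) holds if $a\ge Dp/\eta'$. Constants depending on $p$ are eventually at most $L$, so the final exponent of $L$ does not depend on $\eta'$. Hence $\mathcal E=O(n^{c\eta'}\delta_n)$, and we choose $\eta'\le\eta/c$.

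*(iii)* Let $u=(\frac12,\frac12,1,\dots,1)$ and
$$f(z)=\tfrac13\min\{1,|z(0,\tfrac12,u)+z(\tfrac12,1,u)-z(0,1,u)|\}.$$
The replicate $\hat{\mathbb C}_n$ is additive in time, so $f(\hat{\mathbb C}_n)=0$.

Let $a_i$ indicate that $X_{i1}$ is below the median of the full sample, and $a_i'$ that it is below the median of its own half-sample. Define $b_i,b_i'$ similarly from the second coordinate. Then $f(\mathbb C_n)=\frac13\min(1,|\Xi|/\sqrt n)$, where $\Xi=\sum_i(a_i'b_i'-a_ib_i)$.

The variable $H=\sum_{i\le n/2}a_i$ is hypergeometric, with mean $n/4$ and variance asymptotic to $n/16$. So $\sqrt n\le H-n/4\le n/8$ with probability bounded away from zero. Condition on first coordinates for which this occurs. In the first half-sample, form $k=\lfloor\sqrt n\rfloor$ disjoint pairs $(i,i')$ with $(a_i,a_i')=(1,0)$ and $(a_{i'},a_{i'}')=(0,0)$. The number $N$ of pairs with $b_i\ne b_{i'}$ has mean at least $k/2$, so $\mathbb P(N\ge k/4)\ge1/3$.

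Swapping second coordinates within pairs preserves the law of the data and all the medians. Given everything except these orders, $-\Xi$ is a constant plus a Binomial$(N,\frac12)$ variable, whose atoms are at most $N^{-1/2}$. Thus $\mathbb P(|\Xi|\ge cn^{1/4})\ge c$, and $\mathbb Ef(\mathbb C_n)\ge cn^{-1/4}$. ∎

## Appendix C. Proof of Theorem 5.1

In Appendices C and D the observations are i.i.d. All upper bounds in this appendix are uniform over $\mathcal C(K)$. Put $\varrho(x,y)=|\int_x^y dt/\sigma(t)|$ and $\varrho(u,v)=\sum_j\varrho(u_j,v_j)$. Then
$$\begin{gathered}\varrho(x,y)\le\frac{2|x-y|}{\sigma(x)}\wedge\pi|x-y|^{1/2},\qquad|\sigma(x)-\sigma(y)|\le\frac{\varrho(x,y)}2,\\1\wedge|\operatorname{logit}x-\operatorname{logit}y|\le\frac{2\varrho(x,y)}{\sigma(x)}.\end{gathered}\tag{C.1}$$
The first bound uses the concavity of $\sigma^2$ and $\varrho(0,x)=2\arcsin\sqrt x$. The second uses $|\sigma\sigma'|\le\frac12$. For the third, if $\varrho(x,y)<\sigma(x)$ then $\sigma\ge\sigma(x)/2$ between $x$ and $y$. Condition 2.1 now gives $\mathbb E_W\varrho(u,W)^2\le c/n$.

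**Lemma C.1.** *Under Condition 2.3, for all $u,v$,*
$$\sigma(v_j)|\dot C_j(v)-\dot C_j(u)|\le c\varrho(u,v),\tag{C.2}$$
$$\Big|C(v)-C(u)-\sum_j\dot C_j(u)(v_j-u_j)\Big|\le c\varrho(u,v)^2.\tag{C.3}$$
*If $\mathbb B$ is a $C$-bridge and $\mathbb D=\Gamma\mathbb B$, then*
$$\mathbb D(v)-\Gamma_u\mathbb B(v)\prec\varrho(u,v)+n^{-1/2},\qquad\mathbb D(u)-\mathbb D(v)\prec|u-v|^{1/2}+n^{-1/2},\tag{C.4}$$
$$\mathbb D(v)-\mathbb D(u)-\sum_j\big[\mathbb D\{u+(v_j-u_j)e_j\}-\mathbb D(u)\big]\prec\varrho(u,v)+n^{-1/2}.\tag{C.5}$$

*Proof.* For (C.2), move from $v$ to $u$ one coordinate at a time, the $j$th last. The first moves change $\dot C_j$ by at most $K\varrho(u,v)/\sigma(v_j)$. The last changes it by at most $1\wedge K|\operatorname{logit}u_j-\operatorname{logit}v_j|$, to which (C.1) applies. Boundary values of the other coordinates are covered by continuity.

Integrating (C.2) along the segment from $u$ to $v$ gives (C.3). The bounds (C.4) follow from (C.1), (C.2) and the regularity of $\mathbb B$.

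In (C.5), we may replace $\mathbb D$ by $\Gamma_u\mathbb B$, and then the marginal terms cancel. What remains is a linear combination of values of $\mathbb B$. The corresponding combination of orthant indicators vanishes unless at least two coordinates lie between those of $u$ and $v$. By (C.2), that set has $C$-probability at most $c\varrho(u,v)^2$. A Gaussian union bound on the grid and regularity give (C.5). ∎

Let $\varepsilon=L^cn^{-1/2}$. Call an increasing homeomorphism $T$ of $[0,1]$ *admissible* if $\big||T(A)|^{1/2}-|A|^{1/2}\big|\le\varepsilon$ for every interval $A$. Taking $A=[0,x]$ and $A=[x,1]$ shows that $\varrho(x,Tx)\le c\varepsilon$.

**Lemma C.2.** *For admissible $T$, there is a linear isometry $\mathcal U$ of $L^2[0,1]$ such that $\|\mathcal U\mathbf 1_{[0,x]}-\mathbf 1_{[0,Tx]}\|_{L^2}\le c\varepsilon\sqrt L$ for all $x$.*

*Proof.* Let $\mathcal U$ fix the constants. Let it map the Haar function of a dyadic interval $A$ to the centered unit-norm function supported on $T(A)$ that is constant on the image of each half of $A$, and positive on the left one. These images are orthonormal.

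Let $x\in2^{-J}\mathbb Z$, and expand $\mathbf 1_{[0,x]}$ and $\mathbf 1_{[0,Tx]}$ in their respective systems. The constant terms differ by at most $2\varepsilon$. Otherwise, only the at most $J$ intervals $A$ with $x$ in their interior contribute.

The point $x$ and the midpoint cut such an $A$ into pieces of lengths $s_1^2,s_2^2,s_3^2$, listed from the endpoint nearer to $x$. The coefficient is
$$s_1\cdot\frac{s_1}{|(s_1,s_2)|}\cdot\frac{s_3}{|(s_1,s_2,s_3)|}.$$
The same formula, with the lengths of the images, gives the second coefficient. This function is 3-Lipschitz, so the coefficients differ by at most $c\varepsilon$. Rounding a general $x$ costs a further $c\varepsilon$. ∎

**Lemma C.3.** *Let $C\in\mathcal C(K)$, let $\mathbb B$ be a $C$-bridge, and let $T$ be admissible and a measurable function of the margin $\mathbb B_j$. Let $T^{[j]}$ apply $T$ to the $j$th coordinate. There is a $C$-bridge $\mathbb B'$ with*
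$$\|(\Gamma\mathbb B)\circ T^{[j]}-\Gamma\mathbb B'\|+\max_k\|\mathbb B_k-\mathbb B_k'\|\prec n^{-1/2}.$$

*Proof.* Take $j=1$ and write $u=(x,v)$. In $\mathcal H=L^2([0,1]^{d-1})$, let $g_v(y)=\{\mathbf 1_{[0,v]}-\dot C_1(y,v)\}f_{1,y}^{1/2}$. Decomposing covariances by conditioning on the first coordinate, we may represent
$$\mathbb B(x,v)=\int_0^x\dot C_1(y,v)\,d\mathbb B_1(y)+\mathbb W(\mathbf 1_{[0,x]}g_v).$$
Here $\mathbb W$ is an isonormal process on $L^2([0,1];\mathcal H)$, independent of $\mathbb B_1$. Define $\mathbb B'$ by the same formula with $\mathbb W\circ(\mathcal U\otimes\mathrm{Id})$ in place of $\mathbb W$. This process is isonormal given $\mathbb B_1$, so $\mathbb B'$ is a $C$-bridge, and $\mathbb B_1'=\mathbb B_1$.

Fix $(x,v)$. Let $g$ equal $g_v$ on $[1/n,1-1/n]$, extended constantly on both sides. This changes $g_v$ by at most $cn^{-1/2}$ in $L^2$. Conditions 2.3 and 2.4 give
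$$\|g(y)-g(y')\|_{\mathcal H}\le c(1\wedge|\operatorname{logit}y-\operatorname{logit}y'|).$$
Hence $\int\|g'\|_{\mathcal H}\le cL$. By (C.1), also $\|g\circ T^{-1}-g\|_{L^2}^2\le c\int(1\wedge\varepsilon^2/\sigma^2)\le c\varepsilon^2L$. Now
$$\mathbf 1_{[0,x]}g=\mathbf 1_{[0,x]}\otimes g(x)-\int_0^x\mathbf 1_{[0,y]}\otimes g'(y)\,dy.$$
By Lemma C.2, its image under $\mathcal U\otimes\mathrm{Id}$ is within $c\varepsilon L^{3/2}$ of $\mathbf 1_{[0,Tx]}\,g\circ T^{-1}$. So the isonormal terms in $\mathbb B(Tx,v)$ and $\mathbb B'(x,v)$ differ by $O_\prec(\varepsilon)$.

Next, let $\phi(y)=\dot C_1(y,v)-\dot C_1(x,v)$ and $A=\{y:\varrho(x,y)\le c\varepsilon\}$. By (C.2), $\int_A\phi^2\le\int_A|\phi|\le c\varepsilon^2$. Write $\mathbb B_1(y)=B(y)-yB(1)$ with $B$ a Brownian motion. Doob's inequality gives $\sup_{x'\in A}|\int_x^{x'}\phi\,d\mathbb B_1|\prec\varepsilon$. Since $Tx\in A$,
$$\mathbb B(Tx,v)-\mathbb B'(x,v)=\dot C_1(u)\{\mathbb B_1(Tx)-\mathbb B_1(x)\}+O_\prec(\varepsilon).$$

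Taking $x=1$ compares the other margins. It follows that $\Gamma_u\mathbb B(Tx,v)=\Gamma\mathbb B'(u)+O_\prec(\varepsilon)$, and (C.4) replaces $\Gamma_u$ by $\Gamma$. A union bound makes these estimates uniform on the grid. Regularity and (C.4) extend them to all points, since $T$ maps intervals of length $1/n$ to intervals of length at most $4\varepsilon^2$. ∎

For a smoothing family $\nu$, define
$$S^\nu z(u)=z(u)+\sum_j\mathbb E_W\big[z\{u+(W_{j,u_j}-u_j)e_j\}-z(u)\big].$$
This operator has norm at most $2d+1$ and depends only on the margins of $\nu$. It is deterministic when they are fixed.

**Lemma C.4.** *Let $C\in\mathcal C(K)$. There are processes $\mathbb D$ and $\mathbb D^*$ distributed as $\Gamma\mathbb B$, with $\mathbb D^*$ independent of the data, such that for every family $\nu$, and with the true derivatives in the replicate,*
$$\|\mathbb D_n^\nu-S^\nu\mathbb D\|+\|\hat{\mathbb D}_n^\nu-S^\nu\mathbb D^*\|\prec n^{-1/2}.$$

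*Proof.* Let $Q$ be associated with $G_n$. By (B.1), $|x-Q_j(x)|\prec n^{-1/2}\sigma\{Q_j(x)\}+1/n$. So $\varrho\{u,Q(u)\}\prec n^{-1/2}$ by (C.1), and in particular $1-Q_j(1)\prec1/n$.

Let $\mathbb B$ and $\mathbb B^*$ be the bridges that approximate $\mathbb G_n$ and $\mathbb G_n^\xi$ in Lemma A.4(ii). By regularity, the approximations hold on the whole cube. Expanding $C(u)$ around $Q(u)$ with (C.3) and (B.1) gives $\mathbb D_n=(\Gamma\mathbb B)\circ Q+O_\prec(n^{-1/2})$. Also, $|\mathbb E_WC(W)-C(u)|\le c/n$ by (C.3). Thus
$$\mathbb D_n^\nu(u)=\mathbb E_W(\Gamma\mathbb B)\{Q(W)\}+O_\prec(n^{-1/2}).\tag{C.6}$$
The formula for $\mathbb M$ in the proof of Theorem 4.2 gives
$$\mathbb M(0,1,u)=\mathbb E_W\mathbb B^*\{Q(W)\}+O_\prec(n^{-1/2}).\tag{C.7}$$
So $\hat{\mathbb D}_n^\nu(u)=\mathbb E_W\Gamma_u\mathbb B^*\{Q(W)\}+O_\prec(n^{-1/2})$. By (C.4), the replicate satisfies (C.6) with $\mathbb B^*$ in place of $\mathbb B$.

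We now remove $Q$. Suppose that $z(0)=z(1)=0$ and $|z(x)-z(y)|\le L^{c_0}(|x-y|^{1/2}+n^{-1/2})$ for all $x,y$. Fix $c_0$ so that a Brownian bridge and each margin $\mathbb G_{n,j}$ satisfy this w.o.p. Interpolate $x+z(x)/\sqrt n$ linearly on a regular mesh of order $L^{2c_0+1}/n$. The interpolation error is at most $L^c/n$, and the slopes lie in $[\frac12,\frac32]$. The inverse $T[z]$ of the interpolant is therefore admissible and 2-Lipschitz. For other $z$, let $T[z]$ be the identity. If $z$ satisfies the bound w.o.p. and $\|z-\mathbb G_{n,j}\|\prec n^{-1/2}$, then (B.1) gives $\|T[z]-Q_j\|\prec1/n$.

Start from $\mathbb B^0=\mathbb B$. For $j=1,\dots,d$, obtain $\mathbb B^j$ from $\mathbb B^{j-1}$ by Lemma C.3 with $T_j=T[\mathbb B_j^{j-1}]$. All margins move by $O_\prec(n^{-1/2})$, so $\|T_j-Q_j\|\prec1/n$. By (C.4) and Lemma C.3,
$$(\Gamma\mathbb B)\circ Q=(\Gamma\mathbb B)\circ(T_1,\dots,T_d)+O_\prec(n^{-1/2})=\Gamma\mathbb B^d+O_\prec(n^{-1/2}).$$
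Put $\mathbb D=\Gamma\mathbb B^d$.

For $\mathbb B^*$, make the same construction conditionally on the data, with $T_j=T[\mathbb G_{n,j}]$. The resulting $\mathbb D^*$ has a conditional law that does not depend on the data. Finally, integrating (C.5) gives $\mathbb E_W\mathbb D(W)=S^\nu\mathbb D(u)+O_\prec(n^{-1/2})$, and likewise for $\mathbb D^*$. ∎

**Proof of Theorem 5.1.** Here $S^\nu=S^{\nu'}$ is deterministic. Generate $\mathcal X_n'$ from $\mathbb D^*$ and fresh randomness, so that $(\mathcal X_n',\mathbb D^*)$ has the law of $(\mathcal X_n,\mathbb D)$. Lemma C.4 then proves the claim for the true derivatives. It remains to bound
$$R_j(u)=|\dot C_{j,n}(u)-\dot C_j(u)|\,|\mathbb M(0,1,u^{(j)})|.$$

The variable $\Theta^*=\max_j\|\mathbb B_j^*/\sigma^{9/10}\|$ is finite by the law of the iterated logarithm, so it has Gaussian tails by Fernique's theorem. Write $\sigma=\sigma(u_j)$. By (C.7), (C.1) and Jensen's inequality,
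$$|\mathbb M(0,1,u^{(j)})|\le\Theta^*\sigma^{9/10}+O_\prec(n^{-9/20}).$$
If $\sigma\le n^{-2/5}$, this gives $R_j(u)\prec n^{-9/25}$.

If $\sigma>n^{-2/5}$, then $h=h(u_j)=b_n\sigma^{4/3}$ and $nh\ge n^{2/15}$. By (C.1) and (C.2), the increments of $\mathbb D$ have variance at most $c|v-v'|$. A Gaussian union bound on the grid, (C.4) and Lemma C.4 show that, with probability $1-O(1/n)$,
$$|\mathbb D_n(v)-\mathbb D_n(v')|\le c\sqrt{L|v-v'|}+L^cn^{-1/2}\quad\text{for all }v,v'.$$
On this event, bounding the bias by (C.1) and (C.2),
$$|\dot C_{j,n}(u)-\dot C_j(u)|\le ch/\sigma^2+c\sqrt{L/(nh)}\le cb_n\sigma^{-2/3}.$$
Thus $\|R_j\|\le c\Theta^*b_n+L^cn^{-9/25}$ with probability $1-O(1/n)$. Since $9/25>1/3$, (2.1) gives $\mathcal E\le cb_n$. Using (C.4) alone to bound the increments gives $\|R_j\|\prec n^{-1/3}$, which is the accuracy claim. ∎

## Appendix D. Proofs of Theorems 5.4, 3.2(ii) and 5.2, and of Corollary 5.3

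By continuity, there is $v\in[0,1]^{d-1}$ with $\dot C_1(\frac12,v)=\frac12$. Put $x_n=\frac12+n^{-1/2}$ and
$$\Psi_nz=n^{1/4}\{z(x_n,v)-z(\tfrac12,v)\}.$$
Let $k_\gamma$ be the convolution of $\mathbf 1_{(0,1]}$ with $N(0,\gamma/4)$. By Plancherel's identity, $\|k_\gamma\|_{L^2}$ is strictly decreasing in $\gamma$.

**Lemma D.1.** *Let $C\in\mathcal C(K)$, and let $\nu,\nu'$ have dispersions $\gamma,\gamma'$. Then $\Psi_nS^\nu\mathbb D$ and $\Psi_n(S^{\nu'}-S^\nu)\mathbb D$ converge in law to centered normal variables with variances $\|k_\gamma\|_{L^2}^2/4$ and $\|k_{\gamma'}-k_\gamma\|_{L^2}^2/4$.*

*Proof.* By (C.5), the terms $j\ge2$ of $S^\nu$ contribute $O_\prec(n^{-1/4})$. By (C.4), freezing the derivatives at $(\frac12,v)$ costs the same. What remains is centered Gaussian, with the variance, for $U\sim C$, of
$$n^{1/4}\big[\mathbf 1\{(U_2,\dots,U_d)\le v\}-\tfrac12\big]\,\kappa_n\{\sqrt n(U_1-\tfrac12)\},$$
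where
$$\kappa_n(y)=\mathbb P\{\sqrt n(W_{1,x_n}-\tfrac12)\ge y\}-\mathbb P\{\sqrt n(W_{1,1/2}-\tfrac12)\ge y\}.$$
We have $\kappa_n\to k_\gamma$ almost everywhere, and $|\kappa_n(y)|\le c/(1+y^2)$ by Chebyshev's inequality. The displayed variable thus has mean $O(n^{-1/4})$ and second moment $\frac14\int\kappa_n^2\to\frac14\int k_\gamma^2$. The same computation applies to the difference. ∎

**Proof of Theorem 5.4.** By the proof of Theorem 5.1, estimating the derivatives changes the replicate by $O_\prec(n^{-1/3})$. So it suffices to treat the true derivatives. The upper bound follows from Lemma C.4, because (C.4) gives $\|S^\nu\mathbb D-\mathbb D\|\prec n^{-1/4}$ for every family.

The functional $f(z)=\frac12n^{-1/4}\cos(\Psi_nz)$ is 1-Lipschitz. By Lemmas C.4 and D.1,
$$\liminf n^{1/4}\mathcal E\ge\tfrac12\big|\exp(-\|k_\gamma\|_{L^2}^2/8)-\exp(-\|k_{\gamma'}\|_{L^2}^2/8)\big|>0.\qquad∎$$

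**Proof of Theorem 3.2(ii).** We show that the conditional mean of the replicate fluctuates at order $n^{-1/4}$.

For $k\in\{0,\dots,n\}^d$, let $B_j$ be the $k_j$th smallest of $V_{2j}^\#,\dots,V_{nj}^\#$, with $B_j=0$ if $k_j=0$ and $B_j=1$ if $k_j=n$. The rank of $V_{1j}^\#$ is at most $k_j$ exactly when $V_{1j}^\#\le B_j$. By exchangeability,
$$\mathbb E\{C_n^\#(k/n)\mid\mathcal X_n\}=\mathbb E\{C_n^\nu(B_1,\dots,B_d)\mid\mathcal X_n\}.$$
Given the data, $B_j$ is Beta$(k_j,n-k_j)$, with mean $k_j/n$ and variance $\sigma(k_j/n)^2/(n+1)$.

Consequently $\mathbb E(C_n^{\#,\nu}\mid\mathcal X_n)=C_n^{\nu'}$, where $\nu'$ consists of a binomial step, this beta step, and another binomial step. Each step preserves the mean, and $\sigma^2$ is concave. So $\nu'$ has fixed margins and satisfies Condition 2.1 with constant 3. Near $\frac12$, each step multiplied by $\sqrt n$ is conditionally asymptotically $N(0,\frac14)$, so $\nu'$ has dispersion 3.

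Let $f(z)$ be $\frac12n^{-1/4}\Psi_nz$ truncated to $[-1,1]$. This functional is 1-Lipschitz. By (B.4) and (B.2), $\Psi_n\mathbb X_n^*\prec1$, and always $\|\mathbb X_n^*\|\le\sqrt n$. The truncation therefore has a negligible effect in expectation, and
$$2n^{1/4}\,\mathbb E\{f(\mathbb X_n^*)\mid\mathcal X_n\}=\Psi_n(\mathbb D_n^{\nu'}-\mathbb D_n^\nu)+o_{\mathbb P}(1).$$
By Lemmas C.4 and D.1, the right side has a nondegenerate normal limit. So the left side stays at an expected distance bounded away from zero from any deterministic sequence, in particular from $2n^{1/4}\mathbb Ef(\mathbb D_n^\nu)$. ∎

**Proof of Theorem 5.2.** We use the classical reduction to many local perturbations (see Tsybakov, 2009, Chapter 2), with uniform margins. Fix a smooth $\psi$ supported in $(-1,1)$, with $\psi(0)=0$ and $\psi'(0)=1$. Let $h=c_1b_n$, with $c_1$ small, and $y_k=\frac13+2kh$ for $1\le k\le N=\lfloor1/(6h)\rfloor$. Define
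$$C^{[k]}(u)=\Big[u_1u_2+\Big\{\tfrac12u_1(1-u_1)+h^2\psi\Big(\frac{u_1-y_k}h\Big)\Big\}u_2(1-u_2)\Big]u_3\cdots u_d.$$
The density is $1+[\frac12(1-2u_1)+h\psi'\{(u_1-y_k)/h\}](1-2u_2)$. It is at least $\frac14$ and has a uniformly bounded gradient. So these are copulas in $\mathcal C(K)$ for $K$ large enough. Their pairwise Kullback–Leibler divergences are at most $ch^3$.

Let $u^k=(y_k,\frac14,1,\dots,1)$ and $l\ne k$. At $u^k$, the copulas $C^{[k]}$ and $C^{[l]}$ have the same value and the same $\dot C_2$, while $\dot C_1$ is larger by $3h/16$ for $C^{[k]}$. Under $C^{[l]}$, with $y=y_k$,
$$\begin{aligned}\mathrm{Cov}\{\Gamma\mathbb B(u^k),\mathbb B_1(y)\}&=C(u^k)(1-y)-\dot C_1(u^k)y(1-y)-\dot C_2(u^k)\{C(u^k)-y/4\}\\&=-\tfrac3{128}y^2(1-y)^2.\end{aligned}$$
Since $y\in[\frac13,\frac23]$, the variances of $\mathbb D(u^k)$ under the two copulas differ by at least $ch$.

For all these copulas, the covariance function of $\mathbb D$ is uniformly Lipschitz. Hence $\mathrm{Var}\{S^\nu\mathbb D(u)\}=\mathrm{Var}\{\mathbb D(u)\}+O(n^{-1/2})$. By Lemma C.4,
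$$\mu_l(k):=\mathbb E_{C^{[l]}}\cos\mathbb D_n^\nu(u^k)=\exp\big[-\tfrac12\mathrm{Var}_{C^{[l]}}\{\mathbb D(u^k)\}\big]+O(L^cn^{-1/2}).$$
The vectors $\mu_1,\dots,\mu_N$ are therefore $ch$-separated in the maximum norm.

Any replicate yields the estimator $\hat\mu(k)=\mathbb E\{\cos\mathbb X_n^*(u^k)\mid\mathcal X_n\}$. Under $C^{[l]}$, it satisfies $\mathbb E\max_k|\hat\mu(k)-\mu_l(k)|\le\mathcal E$. By Fano's inequality, the rule that selects the $\mu_l$ nearest to $\hat\mu$ errs, for some $l$, with probability at least
$$1-\frac{cnh^3+\log2}{\log N}.$$
Since $nh^3=c_1^3L$ and $\log N\sim L/3$, this exceeds $\frac12$ for small $c_1$. For that $l$, $\mathcal E\ge ch/4$. ∎

**Proof of Corollary 5.3.** Let $H_n$ be the d.f. of $\|S^\nu\mathbb D\|$. It is log-concave, because Gaussian measures are log-concave. For $t>0$, it satisfies $H_n(t)\ge\mathbb P\{(2d+1)\|\mathbb D\|\le t\}>0$. Thus the $H_n$ are uniformly Lipschitz on $[t_0,\infty)$ for every $t_0>0$.

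By Lemma D.1, $\mathbb D$ is nondegenerate, and $\|S^\nu\mathbb D\|\to\|\mathbb D\|$ in probability. So the quantiles of $H_n$ at levels near $\beta$ stay away from zero.

Let $\delta=L^cn^{-1/3}$. By Lemma C.4, the d.f. of $\|\mathbb D_n^\nu\|$ lies between $H_n(\cdot-\delta)-1/n$ and $H_n(\cdot+\delta)+1/n$. By Theorem 5.1 and Markov's inequality, so does the conditional d.f. of $\|\hat{\mathbb D}_n^{\nu'}\|$, w.o.p. On that event,
$$H_n^{-1}(\beta-2/n)-\delta\le\hat t_n\le H_n^{-1}(\beta+2/n)+\delta.$$
At both of these deterministic bounds, the d.f. of $\|\mathbb D_n^\nu\|$ equals $\beta+O(\delta)$. ∎
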